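\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bN}{\mathbb N}
\newcommand{\bT}{\mathbb T}
\newcommand{\bV}{\mathbb V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newcommand{\pconv}{\stackrel{p}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}
\title{\normalsize\bf FACTOR IMPUTATION, COUNTERFACTUALS, AND INFERENCE\\ ON ARBITRARY AGGREGATES OF MISSING DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the distribution theory of Bai and Ng (2021) from single entries of the common component to all of its linear functionals. A panel with a missing block is imputed once, without iteration, using principal components of a few held-out rows and columns as instruments. Every non-degenerate weighted sum of the fitted values is asymptotically normal and correctly centered, and it is efficient when the errors are i.i.d.\ Gaussian. A feasible confidence interval is valid for all weights, degenerate or not. The factors may be weak, and the errors may be heteroskedastic and dependent in both dimensions. If the dependence has finite range, the relative sizes of the blocks are unrestricted. If it decays polynomially, we find a growth condition that is necessary and sufficient for normal inference on the average of the missing block. The results give a distribution theory for treatment effects averaged over any number of units and periods.
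\end{abstract}

\section{Introduction}

Imputed values are seldom reported one at a time. They are added up over regions, averaged over years, and contrasted across groups. Aggregation reduces the variance of the imputation error but need not reduce its bias, so a theory that is adequate for one entry can fail for a sum.

Consider a $T\times N$ panel with common component $C$ in which $N_o$ units are observed at all dates and all units are observed at $T_o$ dates. Bai and Ng (2021) show that their \textsc{tall-wide} (\textsc{tw}) estimate of each $C_{it}$ is asymptotically normal if the factors are strong and $\sqrt{\max(N,T)}/\min(N_o,T_o)\to0$. Their expansion has a remainder of order $1/\min(N_o,T_o)$. The average of a large missing block can have standard error of order $1/\sqrt{N_oT_o}$, which is never larger than that remainder. We will see that the remainder contains a real bias.

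We construct one matrix $\hat C$ of rank $r$ such that, for every weight matrix $W$, the error in $\sum_{i,t}W_{it}\hat C_{it}$ is an explicit linear form in the idiosyncratic errors plus a remainder that shrinks along with the weights. This improves on the entrywise theory in three ways. First, entries, averages of any shape and size, and contrasts are covered by a single result. Second, with independent or finitely dependent errors, no condition links $N,T,N_o$ and $T_o$, and the signal in the balanced block need only dominate the spectral norm of the noise. Third, when dependence decays polynomially, our growth condition for the missing block cannot be weakened by any estimator.

Most later work keeps entries or one-dimensional averages as the target. Cahan, Bai and Ng (2023) and Xiong and Pelger (2023) allow more general missing patterns under strong factors. For weak factors and independent sub-Gaussian errors, Choi and Yuan (2023) prove normality of group averages at one date, while Yan and Wainwright (2024) and Xia, Yan and Wainwright (2024) give entrywise intervals. The last paper also describes intervals for bilinear forms. Closest to our question is Bordino, Berrett and Klopp (2026), who note that those intervals come without a guarantee. They bound the mean squared error for bilinear forms of the missing block under i.i.d.\ Gaussian errors. The bound is optimal up to constants, rank and logarithmic factors, and its three terms anticipate our variance formula, but it is not a limit distribution. Under random sampling of entries, linear forms are studied by Xia and Yuan (2021), Chernozhukov, Hansen, Liao and Zhu (2023), and Choi, Kwon and Liao (2024), with restrictions on the spread or shape of the weights.

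The leading application is program evaluation. Normal approximations to an overall treatment effect are available when the effect is constant (Bai, 2009), when the treated block is small relative to the control group (Arkhangelsky et al., 2021), and when the number of periods is fixed (Imbens, Kallus and Mao, 2021; Lei and Ross, 2024). We allow unrestricted heterogeneity of effects and a treated block of any size.

Section 2 sets out the model and Section 3 the estimator. Section 4 contains the distribution theory and the lower bounds. Section 5 treats counterfactuals, and Section 6 concludes. All proofs are in the Appendix.

\section{Preliminaries}

Let $X=C+e$ be $T\times N$, with $X_{it}$ in row $t$ and column $i$. We write $\ip{W}{Z}=\sum_{i,t}W_{it}Z_{it}$, $\|\cdot\|$ for the Frobenius norm, $\sigma_r(\cdot)$ for the $r$th singular value, and $P_Z$ for the projection on the columns of $Z$.

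The subscript $o$ refers to periods $t\le T_o$ or units $i\le N_o$, and $m$ to the others. Blocks are padded with zeros to the size of the parent matrix. Thus $W_{om}$ keeps the entries with $t\le T_o$ and $i>N_o$, and $W_{o\cdot}=W_{oo}+W_{om}$. In the terminology of Bai and Ng (2021), $X_{oo}$ is \textsc{bal}, $X_{\cdot o}$ is \textsc{tall}, $X_{o\cdot}$ is \textsc{wide}, and $X_{mm}$ is \textsc{miss}. No entry of \textsc{miss} is used. To each block we attach a pair of sample sizes,
\[
(\bN,\bT)=(N,T)\ \text{on } oo,\qquad (N_o,T)\ \text{on } mo,\qquad (N,T_o)\ \text{on } om,\qquad (N_o,T_o)\ \text{on } mm.
\]

The matrix $C$ is nonrandom; factors and loadings that are independent of $e$ are handled by conditioning. Both $C$ and $C_{oo}$ have rank $r$, which is fixed and known. We can therefore write
\[
C=FD\Lambda',\qquad F_o'F_o=\Lambda_o'\Lambda_o=I_r,
\]
where $D$ holds the singular values of $C_{oo}$. Define
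\[
n_o=\min(N_o,T_o),\qquad s=\sigma_r(C_{oo}),\qquad d=\frac{s}{\sqrt{N_oT_o}},\qquad \ell=\max_t\|F_t\|+\max_i\|\Lambda_i\|.
\]
We call $d$ the strength. Strong factors have $d\asymp1$, and we allow $d\to0$. The larger singular values are unrestricted. In this normalization $\|F_t\|^2$ and $\|\Lambda_i\|^2$ are leverages, typically of order $1/T_o$ and $1/N_o$. Limits are taken along arbitrary sequences of models and weights with $n_o\to\infty$.

\paragraph{Assumption A:} There are a constant $M$ and a fixed $\phi\ge0$ on $\mathbb Z^2$ with $\sum_{k,l}\phi(k,l)\le M$ such that
\begin{itemize}
\item[(a)] $e_{it}=\sum_{k,l}\psi_{it}(k,l)\,\varepsilon_{i-l,t-k}$, where the $\psi_{it}(k,l)$ are nonrandom with $|\psi_{it}(k,l)|\le\phi(k,l)$, and the $\varepsilon_{it}$ are independent with mean zero, variance one and $E\varepsilon_{it}^4\le M$;
\item[(b)] $\var\ip{Z}{e}\ge\|Z\|^2/M$ for every nonrandom $Z$.
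\end{itemize}

The coefficients are unknown and may vary with $i$ and $t$, so neither homoskedasticity nor stationarity is imposed. Dependence beyond distance $g$ is measured by
\[
\rho(g)=\sum_{\max(|k|,|l|)>g}\phi(k,l).
\]
The benchmark is the following result. It is not used in our proofs.

\begin{lemma}[Bai and Ng, 2021, Proposition 3]\label{lem:bn}
Suppose that Assumptions A--D of that paper hold. They include strong factors in every block and $\sqrt{\max(N,T)}/n_o\to0$. Then the \textsc{tw} estimate of $C_{it}$, after one re-estimation, is asymptotically normal at rate $\min(\sqrt{\bN},\sqrt{\bT})$.
\end{lemma}

\section{Missing Data}

The \textsc{tw} algorithm applies principal components to \textsc{tall} and to \textsc{wide}. It imputes $\tilde C_{it}=\tilde F_{\text{tall},t}'\tilde H\tilde\Lambda_{\text{wide},i}$, where $\tilde H$ is the coefficient in the regression of $\tilde\Lambda_{\text{tall},i}$ on $\tilde\Lambda_{\text{wide},i}$ over $i\le N_o$. The regressor is measured with error. The resulting attenuation is common to all imputed values and survives averaging, even in the simplest design.

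\begin{lemma}\label{lem:tw}
Let $C_{it}=1$ and let $e_{it}$ be i.i.d.\ $N(0,1)$, with $N=2N_o$, $T=2T_o$ and $N_o/T_o\to\infty$. The average of $\tilde C_{it}-C_{it}$ over \textsc{miss} is $-1/(2T_o+2)+O_p(1/\sqrt{N_oT_o})$.
\end{lemma}

With $N_o\asymp T_o^{3/2}$, the assumptions of Lemma \ref{lem:bn} hold, yet the bias dominates the sampling error.

\subsection{Instruments from the Tall and Wide Blocks}

The usual remedy for measurement error is an instrument, and the panel can supply its own. Choose a small fraction $\pi$ and let $g=\lfloor\pi n_o\rfloor$. Take two \emph{strips} $\mathcal S_1,\mathcal S_2$, each of $\lceil\pi T_o\rceil$ consecutive periods. A strip together with the $2g$ periods on either side of it is a \emph{zone}. The two zones must be disjoint subsets of $\{1,\dots,T_o\}$. Periods outside both zones are \emph{retained}. Strips $\mathcal U_1,\mathcal U_2$ of $\lceil\pi N_o\rceil$ units, their zones in $\{1,\dots,N_o\}$, and the retained units are defined in the same way.

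\paragraph{Assumption B:} If $S$ is a strip of periods, a zone of periods, or $\{1,\dots,T\}$, the eigenvalues of $\frac{T_o}{|S|}\sum_{t\in S}F_tF_t'$ lie in $[1/M,M]$. The same holds for $\frac{N_o}{|S|}\sum_{i\in S}\Lambda_i\Lambda_i'$ and the corresponding sets of units.

\medskip
This asks that second moments be comparable across a few subsamples. It does not ask that they be equal. With independent errors, the first $T_o$ periods and the first $N_o$ units can be shuffled at random. The conditions on strips and zones then hold with probability tending to one if $\ell^2/\pi\to0$, because $E\|\frac{T_o}{|S|}\sum_{t\in S}F_tF_t'-I_r\|^2\le r\ell^2/\pi$.

\paragraph{Algorithm TW-IV}
\begin{itemize}
\item[1.] For $j=1,2$, let $B_j$ hold the leading $r$ right singular vectors of the submatrix of $X$ with periods in $\mathcal S_j$ and all retained units. Compute $B$ in the same way from $\mathcal S_1$ and the retained units $i\le N_o$. Pad all three with zeros to size $N\times r$.
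\item[2.] For $j=1,2$, let $A_j$ hold the leading $r$ left singular vectors of the submatrix with units in $\mathcal U_j$ and all retained periods. Compute $A$ in the same way from $\mathcal U_1$ and the retained periods $t\le T_o$. Pad to size $T\times r$.
\item[3.] Let $B_{(t)}$ be $B$ if $t>T_o$, $B_2$ if $t$ is in the zone of $\mathcal S_1$, and $B_1$ otherwise. Let $A_{(i)}$ be $A$ if $i>N_o$, $A_2$ if $i$ is in the zone of $\mathcal U_1$, and $A_1$ otherwise.
\item[4.] With $X_{t\cdot}$ the $t$th row and $X_{\cdot i}$ the $i$th column of $X$, output
\[
\hat F_t'=X_{t\cdot}B_{(t)}(A'XB_{(t)})^{-1},\qquad \hat\Lambda_i=(A_{(i)}'XB)^{-1}A_{(i)}'X_{\cdot i},\qquad \hat C=\hat F\,(A'XB)\,\hat\Lambda'.
\]
\end{itemize}

Because of the padding, only observed entries are used. The inverses exist with probability tending to one under the assumptions below. Every observation in Step 4 is multiplied by instruments computed far from it. On \textsc{miss}, the output is simply $\hat C_{mm}=X_{mo}B(A'X_{oo}B)^{-1}A'X_{om}$.

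The ingredients have a history. The last formula is a generalized Nystr\"om approximation (Nakatsukasa, 2020) of the Schur complement identity used by Cai, Cai and Zhang (2016). Instrumental variables in factor analysis go back to Madansky (1964), and split-sample instruments to Angrist and Krueger (1995). Projection on exogenous weights is the idea of Fan and Liao (2022), which Choi, Kwon and Liao (2024) apply to low rank inference. Leaving out the neighbors of a held-out sample is used by Semenova et al.\ (2023).

\section{Properties of $\hat C$}

Let $W\ne0$ be any nonrandom $T\times N$ matrix, and put $\mu=\ip WC$ and $\hat\mu=\ip W{\hat C}$. The error in $\hat\mu$ is governed by the smallest matrix $\Gamma=\Gamma(W)$ that vanishes on \textsc{miss} and satisfies $\Gamma\Lambda=W\Lambda$ and $F'\Gamma=F'W$. Lemma \ref{lem:weights} shows that it is
\begin{equation}\label{eq:Gamma}
\Gamma=(I_T-F_oF_o')W_{o\cdot}P_\Lambda+P_FW_{\cdot o}(I_N-\Lambda_o\Lambda_o')+W_{m\cdot}\Lambda\Lambda_o'+F_oF'W_{\cdot m}+F_oG\Lambda_o',
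\end{equation}
where $G=F'(W_{oo}-W_{mm})\Lambda$. If $W$ is supported on \textsc{miss}, then
\begin{equation}\label{eq:miss}
\|\Gamma\|^2=\|W\Lambda\|^2+\|F'W\|^2+\|F'W\Lambda\|^2.
\end{equation}
Let $\bV=\var\ip\Gamma e$, which is of exact order $\|\Gamma\|^2$ under Assumption A. Taking maxima over the blocks on which $W$ is not zero, define
\[
n=\max\,\max(\bN,\bT),\qquad \kappa=\max\frac{\|W\|}{d\sqrt{\bN\bT}}.
\]

\paragraph{Assumption C:} $\pi n_o\to\infty$ and $\displaystyle \eta=\sqrt\pi+\frac{1+\rho(g)\sqrt n}{d\sqrt{\pi n_o}}\to0$.

\begin{proposition}\label{prop:main}
Under Assumptions A--C,
\[
\hat\mu-\mu=\ip\Gamma e+O_p(\eta\|\Gamma\|+\kappa).
\]
If in addition $\ell\to0$ and $\kappa/\|\Gamma\|\to0$, then $(\hat\mu-\mu)/\sqrt{\bV}\dconv N(0,1)$.
\end{proposition}

To interpret Assumption C, suppose that $\rho(g)=O(g^{-\alpha})$ for some $\alpha>0$. The assumption then holds for any $\pi$ that tends to zero slowly enough, provided that
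\begin{equation}\label{eq:rates}
d^2n_o\to\infty\qquad\text{and}\qquad \chi^2=\frac{n}{d^2n_o^{1+2\alpha}}\to0.
\end{equation}
If both limits hold at polynomial rates in $n_o$, one can take $\pi=1/\log n_o$.

The first condition says that $s/\sqrt{N_o+T_o}\to\infty$. For fixed $r$, it is the signal condition of Yan and Wainwright (2024) without the logarithm. With strong factors, $\alpha=1/2$ and $n=\max(N,T)$, the second condition is the growth condition of Lemma \ref{lem:bn}, and it is strictly weaker for $\alpha>1/2$. For weights on \textsc{miss} it does not involve $N$ or $T$. If dependence has finite range, then $\rho(g)=0$ eventually and the second condition is not needed.

We call $W$ \emph{non-degenerate} if $\kappa/\|\Gamma\|\to0$. Some such requirement is unavoidable in Proposition \ref{prop:main}, since an entry with $F_t=\Lambda_i=0$ has $\Gamma=0$. The usual targets are non-degenerate.

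\begin{corollary}\label{cor}
Let Assumptions A--C hold and $\ell\to0$. Then $(\hat\mu-\mu)/\sqrt\bV\dconv N(0,1)$ in each of the following cases.
\begin{itemize}
\item[i.] $\mu=C_{it}$, where $T_o\|F_t\|^2\asymp N_o\|\Lambda_i\|^2\asymp1$. Outside \textsc{bal}, $\bV\asymp1/\bN+1/\bT$. In \textsc{bal},
\[
\bV\asymp\frac1N+\frac1T+\frac1{N_oT_o}.
\]
\item[ii.] $\mu$ is the average over any $N_1$ units and $T_1$ periods in \textsc{miss}, whose mean loading and mean factor satisfy $N_o\|\bar\Lambda\|^2\asymp T_o\|\bar F\|^2\asymp1$. Here
\[
\bV\asymp\frac1{N_oT_1}+\frac1{N_1T_o}+\frac1{N_oT_o}.
\]
\item[iii.] $W$ is nonnegative and supported on \textsc{miss}, and the column space of $F$ or of $\Lambda$ contains the vector of ones.
\end{itemize}
\end{corollary}

Part (i) recovers the four rates of Lemma \ref{lem:bn}. It also reveals a term $1/(N_oT_o)$ that the growth condition of that lemma makes negligible. The complete data rate is reached in \textsc{bal} exactly when $N_oT_o\gtrsim\min(N,T)$. In the design of Lemma \ref{lem:tw}, part (ii) raises the rate of convergence from $T_o$ to $\sqrt{N_oT_o}$.

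\subsection{Confidence Intervals}

Let $\hat\Gamma$ be (\ref{eq:Gamma}) evaluated at $\hat F(\hat F_o'\hat F_o)^{-1/2}$ and $\hat\Lambda(\hat\Lambda_o'\hat\Lambda_o)^{-1/2}$. Let $\hat\kappa$ be $\kappa$ with $d$ replaced by $\sigma_r(X_{oo})/\sqrt{N_oT_o}$. Outside \textsc{miss}, let $\hat e_{it}$ be $X_{it}-\hat C_{it}$ clipped to $[-\tau,\tau]$, and set it to zero on \textsc{miss}. We use a truncated variance estimator of the type in Conley (1999),
\[
\hat\bV=\max\Big(0,\ \sum_{|i-j|\le h,\ |t-u|\le h}\hat\Gamma_{it}\hat\Gamma_{ju}\hat e_{it}\hat e_{ju}\Big).
\]

\paragraph{Assumption D:} $h\to\infty$, $h^2/\tau\to0$ and $\tau^3(\eta+\ell)\to0$.

\begin{proposition}\label{prop:ci}
Under Assumptions A--D, for every sequence of weights and every $z>0$,
\[
\liminf P\Big(|\hat\mu-\mu|\le z\sqrt{\hat\bV}+\tau^2\hat\kappa\Big)\ge P(|N(0,1)|\le z).
\]
If $\tau^2\kappa/\|\Gamma\|\to0$, then $\hat\bV/\bV\pconv1$, the margin $\tau^2\hat\kappa$ is $o_p(\sqrt\bV)$, and $(\hat\mu-\mu)/\sqrt{\hat\bV}\dconv N(0,1)$.
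\end{proposition}

The user thus need not know whether $W$ is degenerate. Widening an interval by a bound on a remainder is in the spirit of Armstrong, Weidner and Zeleneev (2024).

\subsection{Lower Bounds}

With i.i.d.\ Gaussian errors, the variance in Proposition \ref{prop:main} is the smallest possible, including the constant. Yan and Wainwright (2024) prove a bound of this kind for a single missing entry. Let $\mathcal C_K$ be the set of matrices $C^*$ such that $C^*$ and $C^*_{oo}$ have rank $r$ and the entries of $C^*-C$ outside \textsc{miss} have norm at most $K$.

\begin{proposition}\label{prop:eff}
Let the errors be i.i.d.\ $N(0,1)$, let Assumptions B and C hold, and let $W$ be non-degenerate. For every $z>0$ and every estimator $\check\mu$ based on the data outside \textsc{miss},
\[
\lim_{K\to\infty}\limsup\ \inf_{C^*\in\mathcal C_K}P_{C^*}\Big(|\check\mu-\ip W{C^*}|\le z\sqrt\bV\Big)\le P(|N(0,1)|\le z).
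\]
Equality holds for $\hat\mu$.
\end{proposition}

We next show that the second condition in (\ref{eq:rates}) is sharp. Let $r=1$, $N=2N_o$ and $T=2T_o$, and let $\mu$ be the average of $C$ over \textsc{miss}. Fix $\alpha>0$ and a sequence $d$ with $d^2n_o\to\infty$. Put $\phi(k,0)=\phi(0,k)=2(1+|k|)^{-1-\alpha}$ and $\phi=0$ elsewhere, so that $\rho(g)\asymp g^{-\alpha}$. Let $\mathcal P$ be the class of models that satisfy Assumptions A and B with this $\phi$ and a large fixed $M$, have strength in $[d/2,2d]$, and have $\ell\le n_o^{-1/4}$ and $N_oT_o\|\Gamma\|^2\ge1$.

\begin{proposition}\label{prop:sharp}
Let $\chi^2=\max(N_o,T_o)/(d^2n_o^{1+2\alpha})$.
\begin{itemize}
\item[i.] If $\chi\to0$ and $\pi\to0$ slowly enough, then $(\hat\mu-\mu)/\sqrt\bV\dconv N(0,1)$ uniformly over $\mathcal P$.
\item[ii.] If $\chi\not\to0$, then for every choice of strips with $\pi\to0$ and $\pi n_o\to\infty$, no estimator has this property. If $\chi\to\infty$, no estimator has error $O_p(\sqrt\bV)$ uniformly over $\mathcal P$.
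\end{itemize}
\end{proposition}

The reason for (ii) is that a small shift in the factor after $T_o$ can be hidden by slight serial correlation at long lags.

\paragraph{Remark 1:} Our error assumptions are not nested with those of Bai and Ng (2021). We need four moments where they need eight. On the other hand, they do not require a linear process, an ordering of the units along which dependence decays, or independence of factors and errors. Proposition \ref{prop:sharp} shows that some control of the decay is the price of covering large averages. Efficiency is claimed only for i.i.d.\ Gaussian errors and a fully missing block. Unlike several of the papers cited above, we hold $r$ fixed.

\section{Aggregate Treatment Effects}

Let the untreated outcomes be $Y(0)=C+e$, with no covariates, and let the treated outcomes $Y(1)$ be arbitrary. The first $N_o$ units are never treated and no unit is treated up to $T_o$. Adoption after that date may be staggered, and the assignment is held fixed. For weights $W$ supported on the treated cells, the effect of interest and its estimate are
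\[
\theta=\ip W{Y(1)-Y(0)},\qquad \hat\theta=\ip W{Y(1)-\hat C}.
\]
Put $\bV_\theta=\var\ip{W-\Gamma}e$. Let $\hat c(k,l)=(N_oT_o)^{-1}\sum\hat e_{it}\hat e_{i+l,t+k}$, the sum being over pairs of cells in \textsc{bal}, and define
\[
\hat\bV_\theta=\sum_{|i-j|\le h,\ |t-u|\le h}(W-\hat\Gamma)_{it}(W-\hat\Gamma)_{ju}\,\hat c(u-t,j-i).
\]

\begin{proposition}\label{prop:att}
Under Assumptions A--C, $\hat\theta-\theta=\ip{W-\Gamma}e+o_p(\sqrt{\bV_\theta})$ for every such $W$. If $\ell\to0$ and $\max_{i,t}|W_{it}|/\|W\|\to0$, then $(\hat\theta-\theta)/\sqrt{\bV_\theta}\dconv N(0,1)$. If Assumption D holds and $\psi_{it}$ does not depend on $(i,t)$, then $\hat\bV_\theta/\bV_\theta\pconv1$.
\end{proposition}

No non-degeneracy condition appears. For a simple average, the only requirement on $W$ is that the number of cells diverge. The averages over units at one date and over dates for one unit, studied by Bai and Ng (2021), are special cases. So are the overall effect on the treated and effects by time since adoption. Stationarity is used only to learn the covariances of the errors in \textsc{miss}, which are never observed.

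\section{Conclusion}

A bias that is harmless for one imputed value can dominate an aggregate. Instruments drawn from a vanishing share of the panel remove it, so that one completed matrix supports inference on any linear functional. For the average of the missing block, the remaining restriction on the shape of the panel comes from dependence in the errors and is necessary. The analysis is asymptotic, and the choice of $\pi$, $h$ and $\tau$ in small panels is not studied here.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econ. Statist.} 13, 225--235.

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. \emph{Amer. Econ. Rev.} 111, 4088--4118.

Armstrong, T., Weidner, M. and Zeleneev, A. (2024). Robust estimation and inference in panels with interactive fixed effects. Cemmap working paper CWP28/24.

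Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{J. Amer. Statist. Assoc.} 116, 1746--1763.

Bordino, A., Berrett, T. and Klopp, O. (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

Cahan, E., Bai, J. and Ng, S. (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. \emph{J. Econometrics} 233, 113--131.

Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. \emph{J. Amer. Statist. Assoc.} 111, 621--633.

Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2023). Inference for low-rank models. \emph{Ann. Statist.} 51, 1309--1330.

Choi, J., Kwon, H. and Liao, Y. (2024). Inference for low-rank models without estimating the rank. arXiv:2311.16440.

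Choi, J. and Yuan, M. (2023). Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.

Conley, T. (1999). GMM estimation with cross sectional dependence. \emph{J. Econometrics} 92, 1--45.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117, 909--924.

Imbens, G., Kallus, N. and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 1273--1282.

Lei, L. and Ross, B. (2024). Estimating counterfactual matrix means with short panel data. Working paper.

Madansky, A. (1964). Instrumental variables in factor analysis. \emph{Psychometrika} 29, 105--113.

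Moon, H. R. and Weidner, M. (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory} 33, 158--195.

Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.

Semenova, V., Goldman, M., Chernozhukov, V. and Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. \emph{Quant. Econ.} 14, 471--510.

Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.

Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. \emph{J. R. Stat. Soc. B} 83, 58--77.

Xia, E., Yan, Y. and Wainwright, M. (2024). Inference under staggered adoption: case study of the Affordable Care Act. arXiv:2412.09482.

Xiong, R. and Pelger, M. (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. \emph{J. Econometrics} 233, 271--301.

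Yan, Y. and Wainwright, M. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.
\par}

\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix A}

Constants in $\lesssim$ depend only on $r$, $M$ and, where it appears, $K$. Transposition exchanges periods with units, $F$ with $\Lambda$, and $A$ with $B$. We prove statements for one side and use them for both. Put
\[
b_o=\sqrt{N_o/N},\quad a_o=\sqrt{T_o/T},\quad a_m=b_m=1,\quad \rho=\rho(g),\quad\gamma=\frac1{d\sqrt{\pi n_o}},\quad \eta(k)=\sqrt\pi+\gamma(1+\rho\sqrt k).
\]
Then $\eta=\eta(n)$ and $1/s\le\gamma\le\eta$. Moreover $a_Jb_I\|W\|\le s\kappa$ whenever $W_{IJ}\ne0$, for $I,J\in\{o,m\}$.

Step 3 of the algorithm divides the periods into three \emph{classes}, one of which is $\{t>T_o\}$, and does the same for the units. A \emph{piece} of $W$ is a nonzero restriction of $W$ to one class of periods and one class of units.

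\begin{lemma}\label{lem:weights}
Let $\Gamma$ be given by (\ref{eq:Gamma}), and let Assumption B hold.
\begin{itemize}
\item[(i)] $\Gamma$ is the minimum norm solution of $\Gamma_{mm}=0$, $\Gamma\Lambda=W\Lambda$, $F'\Gamma=F'W$. If $Z_{mm}=0$, then $\ip{\Gamma(Z)}\Gamma=\ip Z\Gamma$ and $\|\Gamma(Z)\|\le\|Z\|$.
\item[(ii)] $\max_{i,t}|\Gamma_{it}|\le2\ell\|\Gamma\|$.
\item[(iii)] $b_I\|W_{I\cdot}\Lambda\|+a_J\|F'W_{\cdot J}\|+\|G\|\lesssim\|\Gamma\|$ for all $I,J$.
\item[(iv)] For a piece $Z$ in block $IJ$, $a_Jb_I\big(\|Z\|+\|Z\Lambda\|+\|F'Z\|+\|F'Z\Lambda\|\big)\lesssim\|\Gamma\|+s\kappa$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:weights}.}
(i) Each term of (\ref{eq:Gamma}) vanishes on \textsc{miss}. Multiply by $\Lambda$ on the right. The first three terms give $(I_T-F_oF_o')W_{o\cdot}\Lambda$, $0$ and $W_{m\cdot}\Lambda$, and the last two add up to $F_oF_o'W_{o\cdot}\Lambda$. Hence $\Gamma\Lambda=W\Lambda$, and by symmetry $F'\Gamma=F'W$.

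Outside \textsc{miss}, the last three terms agree with $W_{m\cdot}\Lambda\Lambda'$, $FF'W_{\cdot m}$ and $F_oG\Lambda'-FG\Lambda_m'$. So $\Gamma$ agrees there with a matrix of the form $FU'+V\Lambda'$. It is therefore orthogonal to every $Y$ with $Y_{mm}=0$, $Y\Lambda=0$ and $F'Y=0$. This proves minimality. If $Z_{mm}=0$, the equality follows on taking $Y=Z-\Gamma(Z)$, and the inequality from the minimality of $\Gamma(Z)$.

(ii) Let $Z$ be the indicator of a cell $(i,t)$ outside \textsc{miss}. By (i), $|\Gamma_{it}|\le\|\Gamma(Z)\|\|\Gamma\|$. Since $F'F\succeq I_r$ and $\Lambda'\Lambda\succeq I_r$, (\ref{eq:Gamma}) gives $\|\Gamma(Z)\|\le\|F_t\|+\|\Lambda_i\|+\|F_t\|\|\Lambda_i\|$. One of $\|F_t\|$ and $\|\Lambda_i\|$ is at most one.

(iii) Assumption B gives $\|\Lambda\|\lesssim1/b_o$, so $b_o\|W\Lambda\|=b_o\|\Gamma\Lambda\|\lesssim\|\Gamma\|$. Also $W_{m\cdot}\Lambda=\Gamma_{mo}\Lambda_o$, and
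\[
G=F'(W_{o\cdot}-W_{\cdot m})\Lambda=F'(\Gamma_{o\cdot}-\Gamma_{\cdot m})\Lambda=F_o'\Gamma_{oo}\Lambda_o.
\]

(iv) If $J=o$, then $\|Z\Lambda\|\le\|W\|$. If $J=m$, then $Z$ consists of whole rows of $W_{Im}$, so $\|Z\Lambda\|\le\|W_{Im}\Lambda\|\le\|W_{I\cdot}\Lambda\|+\|W\|$. The bound for $F'Z$ is symmetric. Finally, $\|F'Z\Lambda\|$ is at most $\|Z\Lambda\|$ if $I=o$, at most $\|F'Z\|$ if $J=o$, and at most $\|G\|+\|W\|$ if $Z=W_{mm}$. Now use (iii). \qed

\medskip
Call $u$ an \emph{array of size $c$} if it has the form in Assumption A(a), in the same innovations, with coefficients satisfying $\sum_{k,l}\sup_{i,t}|\psi_{it}(k,l)|\le c$. Setting entries or coefficients to zero preserves this property.

\begin{lemma}\label{lem:arrays}
Let $u,v$ be arrays of sizes $c,c'$, and let $Y,Z$ be nonrandom.
\begin{itemize}
\item[(i)] $E\ip Zu^2\le c^2\|Z\|^2$.
\item[(ii)] If $u$ is supported on $p$ rows and $q$ columns, then $E\|u\|_\op\lesssim c\sqrt{p+q}$.
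\item[(iii)] $E\ip Y{uZ'v}^2\lesssim(cc'\|Y\|\|Z\|)^2$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:arrays}.}
By Minkowski's inequality it is enough to treat arrays with a single lag $(k,l)$, a reduction used for (ii) by Moon and Weidner (2017). Such an array has independent entries, which gives (i). Lata{\l}a (2005, Theorem 2) shows that, for independent centered entries, $E\|u\|_\op$ is at most a universal constant times
\[
\max_t\Big(\sum_iEu_{it}^2\Big)^{1/2}+\max_i\Big(\sum_tEu_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}Eu_{it}^4\Big)^{1/4}.
\]
This gives (ii). For (iii), recall that
\begin{equation}\label{eq:quad}
E\sum_{p,q}\Theta_{pq}\varepsilon_p\varepsilon_q=\mathrm{tr}\,\Theta,\qquad \var\sum_{p,q}\Theta_{pq}\varepsilon_p\varepsilon_q\le(M+2)\|\Theta\|^2.
\end{equation}
The variable $\ip Y{uZ'v}=\sum_{i,j,t,t'}Y_{jt'}Z_{it}u_{it'}v_{jt}$ is such a quadratic form. Distinct $(i,j,t,t')$ give distinct ordered pairs of innovations, so $\|\Theta\|\le cc'\|Y\|\|Z\|$. The two innovations coincide only if $(j,t')$ is a fixed translate of $(i,t)$. The Cauchy--Schwarz inequality then gives the same bound for $|\mathrm{tr}\,\Theta|$. \qed

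\medskip
Let $B_*$ denote any of $B,B_1,B_2$. Its \emph{width} $\bN$ is $N_o$ for $B$ and $N$ otherwise, and we put $b=\sqrt{N_o/\bN}$. Its \emph{ideal value} $B_*^0$ is $\Lambda_o$ for $B$ and $\Lambda(\Lambda'\Lambda)^{-1}$ otherwise, so that $\|B_*^0\|\lesssim b$. Let $\cG(B_*)$ be the $\sigma$-field of the innovations dated within $g$ periods of its strip. Define $A_*$, $\bT$, $a$, $A_*^0$ and $\cG(A_*)$ symmetrically.

Multiplying any instrument on the right by a nonsingular matrix changes neither $\hat C$ nor the column spaces of $\hat F$ and $\hat\Lambda$. We use this freedom to normalize
\begin{equation}\label{eq:norm}
\Lambda'B_*=I_r,\qquad A_*'F=I_r.
\end{equation}

\begin{lemma}\label{lem:inst}
Under Assumptions A--C, (\ref{eq:norm}) is possible with probability tending to one. There are a nonrandom $B_*^1$ and a $\cG(B_*)$-measurable $\bar B_*$, both supported on the retained units $i\le\bN$, such that
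\[
\|B_*^1-B_*^0\|\lesssim b\sqrt\pi,\qquad \|B_*-B_*^1\|+\|\bar B_*-B_*^1\|=O_p(b\gamma),\qquad \|B_*-\bar B_*\|=O_p(b\rho\gamma).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:inst}.}
Let $L$ be $\Lambda$ restricted to the retained units $i\le\bN$, and put $B_*^1=L(L'L)^{-1}$. The rows of $\Lambda$ in the zones have total norm $O(\sqrt\pi)$. Hence the singular values of $L$ are of order $1/b$, and the first bound follows.

On the submatrix from which $B_*$ is computed, the signal has right singular space spanned by $L$. Its $r$th singular value is $\gtrsim\sqrt\pi\,s/b=d\sqrt{\pi T_o\bN}$. By Lemma \ref{lem:arrays}(ii), the noise has operator norm $O_p(\sqrt{\pi T_o+\bN})$. The ratio of noise to signal is thus $O_p(\gamma)$.

Let $P$ be the projection on the leading $r$ right singular vectors of this submatrix. Let $\bar P$ be the same projection when $e$ is replaced by $E[e\mid\cG(B_*)]$. On the strip, this replacement changes the data by an array of size $\rho$.

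We use the following form of the theorem of Wedin (1972). If $\sigma_r(Y)-\sigma_{r+1}(Y)\ge c$ and $\|Y_1-Y\|_\op\le c/4$, the projections on the leading $r$ right singular vectors of $Y$ and $Y_1$ differ by $O(\|Y_1-Y\|_\op/c)$. Together with Weyl's inequality, it yields $\|P-P_L\|=O_p(\gamma)$ and $\|P-\bar P\|=O_p(\rho\gamma)$.

The normalized instrument is $\beta(P)=PL(L'PL)^{-1}$. On the convex set $\|P-P_L\|_\op\le1/2$, the map $\beta$ is well defined and has Lipschitz constant $O(b)$, and $\beta(P_L)=B_*^1$. Take $\bar B_*=\beta(\bar P)$ if $\bar P$ is in this set, and zero otherwise. \qed

\medskip
Let $\cE$ be the event that the $O_p$ bounds of Lemma \ref{lem:inst} hold with constant $K$ for all six instruments. Write $\|Y\|_\cE=(E\,1_\cE\|Y\|^2)^{1/2}$. Since $\liminf P(\cE)\to1$ as $K\to\infty$, a bound on $\|Y\|_\cE$ for each $K$ implies the same bound in probability.

\begin{lemma}\label{lem:decouple}
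Let Assumptions A--C hold, let $z$ and $Z$ be nonrandom, and put $\eta_*=\eta(\max(\bN,\bT))$.
\begin{itemize}
\item[(i)] If $z\in\mathbb R^T$ vanishes on the zone of $B_*$, then $\|z'e(B_*-B_*^0)\|_\cE\lesssim b\,\eta(\bN)\|z\|$.
\item[(ii)] $A_*'eB_*-A_*^{0\prime}eB_*^0=O_p(ab\,\eta_*)$.
\item[(iii)] If $Z$ vanishes on the rows in the zone of $B_*$ and on the columns in the zone of $A_*$, then $A_*'eZ'eB_*=O_p\big(ab\|Z\|(1+\eta_*)^2\big)$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:decouple}.}
In (i), let $\cG=\cG(B_*)$. In (ii) and (iii), let $\cG$ be generated by $\cG(A_*)$ and $\cG(B_*)$. Split $e=e^\cG+e^\perp$, where $e^\cG=E[e\mid\cG]$. Then $e^\perp$ is an array of size $M$ that is independent of $\cG$. Restricted to rows and columns outside the relevant zones, $e^\cG$ is an array of size $\rho$. By Lemma \ref{lem:arrays}(i), replacing $A_*^0,B_*^0$ by $A_*^1,B_*^1$ costs $O(b\sqrt\pi\|z\|)$ in (i) and $O_p(ab\sqrt\pi)$ in (ii). After that replacement, only entries outside the relevant zones occur.

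(i) Write
\[
z'e(B_*-B_*^1)=z'e^\perp(\bar B_*-B_*^1)+z'e^\perp(B_*-\bar B_*)+z'e^\cG(B_*-B_*^1).
\]
For the first term, bound $1_\cE$ by the $\cG$-measurable indicator of $\|\bar B_*-B_*^1\|\le Kb\gamma$ and condition on $\cG$. This gives $O(b\gamma\|z\|)$. On the at most $\bN$ relevant columns, $z'e^\perp$ and $z'e^\cG$ have $L^2$ norms $O(\sqrt\bN\|z\|)$ and $O(\rho\sqrt\bN\|z\|)$. The other two terms are therefore $O(b\rho\gamma\sqrt\bN\|z\|)$.

(ii) Take a column $f$ of $A_*/a$ and a column $v$ of $B_*/b$, with counterparts $\bar f,f^1$ and $\bar v,v^1$. Put $Y=fv'$, $\bar Y=\bar f\bar v'$ and $Y^1=f^1v^{1\prime}$. Then
\[
\ip{Y-Y^1}e=\ip{\bar Y-Y^1}{e^\perp}+\ip{Y-\bar Y}{e^\perp}+\ip{Y-Y^1}{e^\cG}.
\]
Conditioning on $\cG$ shows that the first term is $O_p(\gamma)$. The matrices $Y-\bar Y$ and $Y-Y^1$ have rank at most two and norms $O_p(\rho\gamma)$ and $O_p(\gamma)$. By Lemma \ref{lem:arrays}(ii), the other two terms are $O_p(\rho\gamma\sqrt{\bN+\bT})$.

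(iii) We must bound $(e'f)'Z'(ev)$. Restrict both copies of $e$ to the rows and columns outside the two zones, which changes nothing. Call a pair (array, unit vector) \emph{admissible} if it consists of $e^\perp$ and a $\cG$-measurable vector, or of $e^\cG$ and a nonrandom vector. For admissible pairs $(u_1,f_1)$ and $(u_2,v_2)$ with arrays of sizes $c_1,c_2$,
\begin{equation}\label{eq:adm}
E(f_1'u_1Z'u_2v_2)^2\lesssim(c_1c_2\|Z\|)^2.
\end{equation}
If the pairs are of the same kind, this is Lemma \ref{lem:arrays}(iii), applied conditionally on $\cG$ in the case of $e^\perp$. If $u_1=e^\cG$ and $u_2=e^\perp$, the conditional second moment is at most $c_2^2\|Zu_1'f_1\|^2$. Its expectation is at most $(c_1c_2\|Z\|)^2$, by Lemma \ref{lem:arrays}(i) applied to each row of $Z$. The remaining case is symmetric.

Now write
\[
ev=e^\perp\bar v+e^\cG v^1+e^\perp(v-\bar v)+e^\cG(v-v^1),
\]
and decompose $e'f$ likewise. The first two terms are $O_p(1)$ multiples of admissible pairs. In each of the last two, the size of the array times the norm of the vector is $O_p(\rho\gamma)$. Expand such a vector in its at most $\bN$ coordinate vectors, which are admissible with either array. The Cauchy--Schwarz inequality then costs a factor $\sqrt\bN$. Applying (\ref{eq:adm}) to the sixteen products gives $O_p\big(\|Z\|(1+\rho\gamma\sqrt\bT)(1+\rho\gamma\sqrt\bN)\big)$. \qed

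\paragraph{Proof of Proposition \ref{prop:main}.}
\emph{Step 1: an identity.} Put $\xi=A'eB$, $\xi_*=A'eB_*$ and $\zeta_*=A_*'eB$. For every instrument, whether or not $W$ involves it,
\begin{equation}\label{eq:all}
b\,\eta(\max(\bN,T_o))\le\eta(\max(N_o,T_o))\le\eta.
\end{equation}
By Lemma \ref{lem:decouple}(ii), all of $\xi,\xi_*,\zeta_*$ are therefore $O_p(1)$. As $s\to\infty$, the matrices $A'XB_*=D+\xi_*$ and $A_*'XB=D+\zeta_*$ are invertible with probability tending to one, with inverses of order $O_p(1/s)$.

Define $x$ ($T\times r$) and $y$ ($N\times r$) class by class, using the instrument of each class:
\[
x=eB_*-F\xi_*,\qquad y'=A_*'e-\zeta_*\Lambda'.
\]
By (\ref{eq:norm}), $XB_*=F(D+\xi_*)+x$ and $A_*'X=(D+\zeta_*)\Lambda'+y'$ on the respective classes. Hence
\begin{equation}\label{eq:FL}
\hat F=F+x(D+\xi_*)^{-1},\qquad \hat\Lambda'=\Lambda'+(D+\zeta_*)^{-1}y'.
\end{equation}
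On the product of a class of periods and a class of units, it follows that
\begin{equation}\label{eq:id}
\hat C-C=\big[x\Lambda'+Fy'+F\xi\Lambda'\big]+\big[xQ_1\Lambda'+FQ_2y'+xQ_3y'\big],
\end{equation}
where
\[
Q_1=(D+\xi_*)^{-1}(\xi-\xi_*),\qquad Q_2=(\xi-\zeta_*)(D+\zeta_*)^{-1},\qquad Q_3=(I_r+Q_1)(D+\zeta_*)^{-1}.
\]
All three are $O_p(1/s)$. Note that $Q_1$ depends only on the class of periods and is zero for $t>T_o$. Likewise $Q_2$ depends only on the class of units and is zero for $i>N_o$.

\emph{Step 2: the second bracket.} Consider a class $R$ of periods in part $I$ on which the restriction $W_R$ of $W$ is not zero. Its instrument has width at most $n$. Lemma \ref{lem:decouple}(ii) gives $\xi_*=O_p(b_I)$. For nonrandom $U$ with rows supported in $R$ and any number of columns, part (i) of that lemma, applied column by column, gives $\|U'eB_*\|=O_p(b_I\|U\|)$. Thus
\begin{equation}\label{eq:xU}
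\|x'U\|=O_p\big(b_I(\|U\|+\|F'U\|)\big).
\end{equation}
If $I=o$, then $\|F'U\|\le\|U\|$. So by Lemma \ref{lem:weights}(iii),
\[
|\ip{W_R}{xQ_1\Lambda'}|\le\|Q_1\|\,\|x'W_R\Lambda\|=O_p(\|\Gamma\|/s).
\]
The term in $Q_2$ is symmetric. For a piece $Z$ in block $IJ$,
\[
x'Zy=(A_*'eZ'eB_*)'-B_*'e'Z\Lambda\zeta_*'-\xi_*'F'Ze'A_*+\xi_*'F'Z\Lambda\zeta_*'.
\]
By Lemma \ref{lem:decouple}, the four terms are $O_p(a_Jb_I)$ times $\|Z\|$, $\|Z\Lambda\|$, $\|F'Z\|$ and $\|F'Z\Lambda\|$, respectively. Lemma \ref{lem:weights}(iv) gives
\begin{equation}\label{eq:xZy}
\|x'Zy\|=O_p(\|\Gamma\|+s\kappa).
\end{equation}
There are at most nine pieces, and $|\ip Z{xQ_3y'}|\le\|Q_3\|\|x'Zy\|$. The second bracket of (\ref{eq:id}) therefore contributes $O_p(\|\Gamma\|/s+\kappa)$ to $\hat\mu-\mu$.

\emph{Step 3: the first bracket.} Since $\xi_*=\xi$ for $t>T_o$ and $\zeta_*=\xi$ for $i>N_o$, the total coefficient of $\xi$ is $F'(W-W_{m\cdot}-W_{\cdot m})\Lambda=G$. The first bracket contributes
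\[
\sum_R\ip{W_R\Lambda}{eB_*}-\sum_{R\subset\{t\le T_o\}}\ip{F'W_R\Lambda}{A'eB_*}+(\text{the same two sums for units})+\ip G{A'eB}.
\]
With ideal instruments, this is $\ip\Gamma e$ by (\ref{eq:Gamma}). By Lemma \ref{lem:decouple}(i) and (ii), passing to ideal instruments changes each term of the first two sums by $O_p(\eta b_I\|W_R\Lambda\|)$, and the last term by $O_p(\eta\|G\|)$. These are $O_p(\eta\|\Gamma\|)$ by Lemma \ref{lem:weights}(iii). The expansion is proved.

\emph{Step 4: normality.} Write $\ip\Gamma e=\sum_pc_p\varepsilon_p$. Then $\sum_pc_p^2=\bV\ge\|\Gamma\|^2/M$, and $\max_p|c_p|\le2M\ell\|\Gamma\|$ by Lemma \ref{lem:weights}(ii). Hence $\sum_pc_p^4E\varepsilon_p^4/\bV^2\lesssim\ell^2\to0$, and Lyapunov's theorem applies. \qed

\paragraph{Proof of Corollary \ref{cor}.}
(i) For a single entry, the nonzero terms of (\ref{eq:Gamma}) are mutually orthogonal. For the first two terms in \textsc{bal}, this follows from $W'(I_T-F_oF_o')F=0$. Thus in \textsc{bal},
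\[
\|\Gamma\|^2=(1-\|F_t\|^2)\Lambda_i'(\Lambda'\Lambda)^{-1}\Lambda_i+(1-\|\Lambda_i\|^2)F_t'(F'F)^{-1}F_t+\|F_t\|^2\|\Lambda_i\|^2.
\]
In block $om$, $\|\Gamma\|^2=(1-\|F_t\|^2)\Lambda_i'(\Lambda'\Lambda)^{-1}\Lambda_i+\|F_t\|^2$. Block $mo$ is symmetric, and (\ref{eq:miss}) covers \textsc{miss}. Assumption B gives the stated orders. In each case $\kappa^2/\|\Gamma\|^2\lesssim1/(d^2n_o)\to0$.

(ii) By (\ref{eq:miss}), $\|\Gamma\|^2=\|\bar\Lambda\|^2/T_1+\|\bar F\|^2/N_1+\|\bar F\|^2\|\bar\Lambda\|^2$, while $\kappa^2=1/(d^2N_oT_oN_1T_1)$.

(iii) If $\Lambda v=\mathbf 1$, then $\|v\|^2=N_o$. Since $W\ge0$, $\|W\|\le\|W\mathbf 1\|\le\sqrt{N_o}\|W\Lambda\|$. So $\kappa/\|\Gamma\|\le1/(d\sqrt{T_o})\to0$. \qed

\paragraph{Proof of Proposition \ref{prop:ci}.}
Shrink $\cE$ so that all of $\xi,\xi_*,\zeta_*$ also have norm at most $K$ on it. Lemma \ref{lem:decouple}(i) and (\ref{eq:all}) give $\|x_t\|_\cE+\|y_i\|_\cE\lesssim1$ for all $t$ and $i$. By (\ref{eq:id}) and the Cauchy--Schwarz inequality,
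\begin{equation}\label{eq:entry}
\max_{i,t}E\,1_\cE|\hat C_{it}-C_{it}|\lesssim\ell+1/s.
\end{equation}

\emph{Step 1: the weights.} We show that
\begin{equation}\label{eq:Ghat}
\|\hat\Gamma-\Gamma\|=O_p(\eta\|\Gamma\|+\kappa).
\end{equation}
With $Y^+=(Y'Y)^{-1}Y'$, rewrite (\ref{eq:Gamma}) as
\[
\Gamma=(I_T-P_{F_o})[W_{o\cdot}\Lambda]\Lambda^++F^{+\prime}[F'W_{\cdot o}](I_N-P_{\Lambda_o})+[W_{m\cdot}\Lambda]\Lambda_o^++F_o^{+\prime}[F'W_{\cdot m}]+F_o^{+\prime}[G]\Lambda_o^+.
\]
This form depends only on the column spaces of $F$ and $\Lambda$, so $\hat\Gamma$ is obtained by inserting (\ref{eq:FL}).

Let $\Delta_F=\hat F-F$ and $\Delta_\Lambda=\hat\Lambda-\Lambda$. The first $T_o$ rows of $\Delta_F$ have norm $O_p(\sqrt{T_o}/s)=O_p(\gamma)$, and $\|\Delta_F\|=O_p(\gamma/a_o)$. Hence $P_{F_o}$ and $F_o^+$ change by $O_p(\gamma)$. The matrix $F^+$ has norm $O(a_o)$ and changes by $O_p(a_o\gamma)$. By Lemma \ref{lem:weights}(iii) and symmetry, it remains to show that $a_J\|\Delta_F'W_{\cdot J}\|$ and the change in $G$ are $O_p(\|\Gamma\|/s+\kappa)$.

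For $a_J\|\Delta_F'W_{\cdot J}\|$, apply (\ref{eq:xU}) to each piece and use Lemma \ref{lem:weights}(iv). For $G$, the same two results bound $\Delta_F'W_{mm}\Lambda$. Next, $\Delta_F'W_{oo}\Lambda=O_p(b_o\|W_{oo}\Lambda\|/s)$. Here $b_o\|W_{oo}\Lambda\|\lesssim\|\Gamma\|$ if $W_{om}=0$, and $b_o\|W_{oo}\Lambda\|\le b_o\|W\|\le s\kappa$ otherwise. The terms linear in $\Delta_\Lambda$ are symmetric, and those involving both differences are bounded by (\ref{eq:xZy}). This proves (\ref{eq:Ghat}).

\emph{Step 2: the variance.} Suppose that $\tau^2\kappa=O(\|\Gamma\|)$. Index cells by $p$, and put $w_p=\Gamma_pe_p$ and $\hat w_p=\hat\Gamma_p\hat e_p$, both zero outside the panel. Let $e_p^\tau$ be $e_p$ clipped to $[-\tau,\tau]$. Then $E(e_p-e_p^\tau)^2\lesssim\tau^{-2}$, and $(\hat e_p-e_p^\tau)^2\le2\tau|\hat C_p-C_p|$ outside \textsc{miss}. With (\ref{eq:entry}), (\ref{eq:Ghat}) and Assumption D, this gives
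\[
\|\hat w-w\|\le\tau\|\hat\Gamma-\Gamma\|+O_p\big(\sqrt{\tau(\ell+\eta)}+\tau^{-1}\big)\|\Gamma\|=o_p(\|\Gamma\|/h^2).
\]
Also $\|w\|=O_p(\|\Gamma\|)$. For a fixed offset $q\in\mathbb Z^2$, apply (\ref{eq:quad}) to each pair of lags. The standard deviation of $\sum_pw_pw_{p+q}$ is then $\lesssim\max_p|\Gamma_p|\,\|\Gamma\|\lesssim\ell\|\Gamma\|^2$. Since $h^2\ell\to0$,
\begin{equation}\label{eq:hac}
\sum_{|q|_\infty\le h}\Big|\sum_p\hat w_p\hat w_{p+q}-E\sum_pw_pw_{p+q}\Big|=o_p(\|\Gamma\|^2).
\end{equation}
Finally, $|Ee_pe_{p+q}|$ is bounded by the autocorrelation of $\phi$ at offset $q$, which is summable. The offsets with $|q|_\infty>h$ thus contribute $o(\|\Gamma\|^2)$ to $\bV$. Hence $\hat\bV/\bV\pconv1$.

\emph{Step 3: coverage.} Weyl's inequality and Lemma \ref{lem:arrays}(ii) give $\hat\kappa/\kappa\pconv1$. Every subsequence has a further subsequence on which $\tau^2\kappa/\|\Gamma\|$ is bounded or tends to infinity, the value being infinite if $\Gamma=0$. In the first case, $W$ is non-degenerate, and Step 2 and Proposition \ref{prop:main} give the claims. In the second, $|\hat\mu-\mu|=O_p(\|\Gamma\|+\kappa)=o_p(\tau^2\kappa)$, so the coverage tends to one. \qed

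\paragraph{Proof of Proposition \ref{prop:eff}.}
Here $\bV=\|\Gamma\|^2$. Let $\Psi(X)$ be the output of Step 4 of the algorithm with the ideal instruments of $C$. Let $\Delta$ be nonrandom with $\Delta_{mm}=0$ and $\|\Delta\|\le K$. Step 2 of the proof of Proposition \ref{prop:main} uses only the bounds on $U'eB_*$, $A_*'eB_*$ and $A_*'eZ'eB_*$. For $e=\Delta$ and ideal instruments, these hold deterministically by submultiplicativity. So, uniformly in $\Delta$ and in the weight matrix $Y$,
\begin{equation}\label{eq:det}
\ip Y{\Psi(C+\Delta)-C}=\ip{\Gamma(Y)}\Delta+O\big(\|\Gamma(Y)\|/s+\kappa(Y)\big).
\end{equation}

For $|u|\le K$, let $C(u)=\Psi(C+u\Gamma/\|\Gamma\|)$. Apply (\ref{eq:det}) to all $Y$ with $Y_{mm}=0$, using Lemma \ref{lem:weights}(i) and $\kappa(Y)\le\|Y\|/s$. It shows that, outside \textsc{miss}, $C(u)$ is within $O(1/s)$ of $C+u\Gamma/\|\Gamma\|$ in norm. Hence $C(u)\in\mathcal C_{K+1}$ eventually, and the two laws of the data are within $o(1)$ in total variation. Taking $Y=W$ gives $\ip W{C(u)}=\mu+(u+o(1))\|\Gamma\|$.

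Under the mean $C+u\Gamma/\|\Gamma\|$, the statistic $S=\ip\Gamma{X-C}/\|\Gamma\|\sim N(u,1)$ is sufficient for $u$. Any estimator $\check u$ based on $S$, randomized or not, satisfies
\[
\frac1{2K}\int_{-K}^KP_u(|\check u-u|\le z)\,du\le(1+K^{-1/2})P(|N(0,1)|\le z)+P(|N(0,1)|>\sqrt K).
\]
To see this, integrate first over $u$ for each value of $S$ with $|S|\le K+\sqrt K$, and note that an interval of length $2z$ has the largest normal mass when centered. Letting $K\to\infty$ proves the bound.

For equality, take $C^*\in\mathcal C_K$. The map $\Psi$ ignores \textsc{miss} and reproduces any matrix of rank $r$ for which the inverses exist. So (\ref{eq:det}) gives $\ip W{C^*-C}=\ip\Gamma{C^*-C}+o(\|\Gamma\|)$. The laws under $C^*$ and $C$ are contiguous, so $\hat\mu-\mu=\ip\Gamma{X-C}+o_p(\|\Gamma\|)$ also under $C^*$. Subtracting, $\hat\mu-\ip W{C^*}=\ip\Gamma{X-C^*}+o_p(\|\Gamma\|)$, and the leading term is $N(0,\bV)$. \qed

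\paragraph{Proof of Proposition \ref{prop:sharp}.}
On $\mathcal P$ we have $\kappa/\|\Gamma\|\le2/(d\sqrt{N_oT_o})\to0$. Part (i) follows by applying Proposition \ref{prop:main} along arbitrary sequences in $\mathcal P$.

For (ii), pass to a subsequence on which $\chi$ is bounded away from zero and, by symmetry, $N_o\ge T_o$. Put $\delta=T^{-1-\alpha}/(3d^2)$, which tends to zero. Let $f_0\in\mathbb R^T$ be the vector of ones, and let $f_1$ equal $1$ for $t\le T_o$ and $1+\delta$ afterwards. Draw $\lambda_i$ i.i.d.\ $N(0,1)$ for $i\le N_o$, independently of the errors, and set $\lambda_i=1$ for $i>N_o$.

In design $j\in\{0,1\}$, let $C=df_j\lambda'$. The targets are the constants $\mu_0=d$ and $\mu_1=d(1+\delta)$. The errors are Gaussian and independent across units. Each unit has error covariance $I_T$, except that in design 1 the units $i\le N_o$ have covariance
\[
I_T+\Delta,\qquad \Delta=d^2(f_0f_0'-f_1f_1').
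\]
After integrating over $\lambda$, each unit $i\le N_o$ has law $N(0,I_T+d^2f_0f_0')$ in both designs. The other units are seen only up to $T_o$, where the designs agree. The observed data therefore have the same law in the two designs.

We check membership in $\mathcal P$. The entries of $\Delta$ are at most $T^{-1-\alpha}$ in absolute value, so those of $\Delta^k$ are at most $T^{-1-k\alpha}$. Once $T^{-\alpha}\le1/2$, we have $I_T+\Delta\succeq I_T/2$, and the binomial series shows that the entries of $(I_T+\Delta)^{1/2}-I_T$ are at most $T^{-1-\alpha}$ in absolute value. Using this square root as the filter verifies Assumption A with the given $\phi$. With probability tending to one, $\max_i|\lambda_i|\le2\sqrt{\log N_o}$, and the law of large numbers gives Assumption B and the strength condition. Also $N_oT_o\|\Gamma\|^2\pconv3$ by (\ref{eq:miss}). So, with probability tending to one, the model given $\lambda$ lies in $\mathcal P$ and has $\bV\asymp1/(N_oT_o)$, and
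\[
(\mu_1-\mu_0)/\sqrt\bV\asymp d\delta\sqrt{N_oT_o}\asymp\chi.
\]

Suppose that $(\check\mu-\mu)/\sqrt\bV$ were asymptotically standard normal uniformly over $\mathcal P$. Design 1 would give $P(\check\mu\le\mu_1)\to1/2$, while design 0 would give $\liminf P(\check\mu\le\mu_1)>1/2$. These probabilities are equal, a contradiction. Moreover, for any estimator, one of the two events $|\check\mu-\mu_j|\ge d\delta/2$ has probability at least $1/2$ under the common law. This proves the last claim. \qed

\paragraph{Proof of Proposition \ref{prop:att}.}
We have $\hat\theta-\theta=\ip We-(\hat\mu-\mu)$. Put $U=W-\Gamma$. The supports of $W$ and $\Gamma$ are disjoint, so $\bV_\theta\asymp\|U\|^2=\|W\|^2+\|\Gamma\|^2$. Since $\kappa=\|W\|/s\le\eta\|U\|$, Proposition \ref{prop:main} gives the expansion. Under the added conditions $\max_p|U_p|/\|U\|\to0$, and normality follows as in Step 4 of its proof.

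By (\ref{eq:Ghat}), $\hat U=W-\hat\Gamma$ satisfies $\|\hat U-U\|=o_p(\|U\|)$. Let $c(q)$ be the autocovariance of the errors. Repeat the derivation of (\ref{eq:hac}) with both $\Gamma$ and $\hat\Gamma$ replaced by the constant $(N_oT_o)^{-1/2}\le\ell$ on \textsc{bal}. Edge effects vanish by dominated convergence, so $\sum_{|q|_\infty\le h}|\hat c(q)-c(q)|=o_p(1)$. Then
\[
|\hat\bV_\theta-\bV_\theta|\le o_p(1)\|\hat U\|^2+\|\hat U-U\|(\|\hat U\|+\|U\|)\sum_q|c(q)|+\|U\|^2\sum_{|q|_\infty>h}|c(q)|=o_p(\|U\|^2).
\]
\qed

\paragraph{Proof of Lemma \ref{lem:tw}.}
Let $\delta=(N_oT_o)^{-1/2}$. In this proof, let $X$ denote \textsc{tall} or \textsc{wide} without padding, with $p\asymp T_o$ rows and $q\asymp N_o$ columns. A second moment calculation gives $\|XX'/q-I_p-\mathbf 1\mathbf 1'\|=O_p(p/\sqrt q)$, and $\mathbf 1\mathbf 1'$ has eigenvalue gap $p$. So the leading eigenvector $\tilde F$, with $\|\tilde F\|^2=p$ and $\mathbf 1'\tilde F\ge0$, satisfies
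\[
\|\tilde F-\mathbf 1\|=O_p(\sqrt{p/q}),\qquad \mathbf 1'\tilde F/p=1-\|\tilde F-\mathbf 1\|^2/(2p)=1+O_p(1/q).
\]
Since $\|e\|_\op=O_p(\sqrt q)$, the loadings $\tilde\Lambda=X'\tilde F/p$ differ from $\mathbf 1+e'\mathbf 1/p$ by $O_p(\delta)$ in root mean square.

The time averages of $e_{it}$ over $T$ and over $T_o$ periods have covariance $1/T$, and the latter has variance $1/T_o$. Averaging over the independent units gives
\[
\tilde H=\frac{1+1/T}{1+1/T_o}+O_p(\delta)=1-\frac1{2T_o+2}+O_p(\delta).
\]
The mean of $\tilde\Lambda_{\text{wide},i}$ over $i>N_o$ is $1+O_p(\delta)$. The coordinates of $\tilde F_{\text{tall}}$ are exchangeable. Given their unordered values, their mean over $t>T_o$ has expectation $\mathbf 1'\tilde F/p$ and variance $O(\|\tilde F-\mathbf 1\|^2/p^2)$. It is therefore also $1+O_p(\delta)$. The average of $\tilde C$ over \textsc{miss} is the product of $\tilde H$ and these two means. \qed

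\end{document}
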